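# Universality of projected semismooth Newton steps on strictly convex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected semismooth Newton direction for a complementarity problem need not decrease the usual merit function. Sun, Womersley and Qi restored global convergence by combining it with the projected gradient direction, whose weight they optimize over $[0,1]$. We ask whether, on the best behaved problems, a different merit function or step size rule could replace the gradient.

It cannot. For the Fischer-Burmeister function and its penalized version, we prove that projected Newton steps on strictly convex quadratic programs with nonnegativity constraints can reproduce, to any accuracy, the Euler steps of any continuous nowhere vanishing vector field on a compact set. In particular, there are such a program and an open set of starting points from which no sequence of step sizes in $[0,1]$ approaches the solution. This failure survives small perturbations of the data. For every prescribed $\bar t<1$, it also occurs when the projected gradient direction, scaled as by Sun, Womersley and Qi, may be mixed in with arbitrary weights up to $\bar t$. The dimension and conditioning of our programs are not controlled.

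**Key words.** complementarity problems – projected Newton method – Fischer-Burmeister function – nonconvergence – universality

## 1. Introduction

We consider the linear complementarity problem

$$x\in X:=\mathbb R^n_+,\qquad F(x):=Mx+q\ge0,\qquad x^TF(x)=0, \tag{1.1}$$

where $x^TMx>0$ for all $x\neq0$. It has a unique solution $x^*$. When $M$ is symmetric, (1.1) is equivalent to the strictly convex quadratic program $\min\{\frac12x^TMx+q^Tx\mid x\ge0\}$.

Fix $\alpha\in(0,1]$ and let

$$\phi(a,b)=\alpha\big(a+b-\sqrt{a^2+b^2}\big)+(1-\alpha)a_+b_+$$

be the penalized Fischer-Burmeister function [5]. The case $\alpha=1$ is the Fischer-Burmeister function. Following [12], put

$$\Phi_i(x)=\phi(x_i,F_i(x)),\qquad H_i(x)=|\Phi_i(x)|,\qquad \theta(x)=\tfrac12\|H(x)\|_2^2.$$

At $x\in X\setminus\{x^*\}$, let $d_N$ solve $H(x)+Vd=0$ for some $V\in\partial_BH(x)$, and let

$$d_G=-\gamma\nabla\theta(x),\qquad 0\le\gamma\le\theta(x)/\|\nabla\theta(x)\|_2^2. \tag{1.2}$$

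The steps that we study have the form

$$x^+=t\,\Pi_X[x+\lambda d_G]+(1-t)\,\Pi_X[x+\lambda d_N],\qquad \lambda\in[0,1],\quad t\in[0,\bar t\,]. \tag{1.3}$$

We call any such step a *$\bar t$-step*. The $0$-steps are the projected Newton steps.

Without the projection, $d_N$ is a descent direction of $\theta$, which is the basis of the infeasible methods in [5, 7]. Projection can destroy descent, as was already known in bound constrained minimization [4]. Feasible methods therefore rely on gradient steps or trust regions [9, 14]. The method of Sun, Womersley and Qi [12] takes $1$-steps: it chooses $t\in[0,1]$ to minimize the linearized residual and $\lambda$ by an Armijo search.

The examples that motivate this construction in [12] have a singular, nonmonotone Jacobian, and they concern one merit function at one point. For (1.1) the situation looks more favorable. The Newton system is always nonsingular, and a projected Newton step with $\lambda>0$ can stand still only at $x^*$ (Proposition 2.1). One may therefore ask whether the fault lies with the direction or merely with the way in which step sizes are selected. The following small mixed problem points to the direction.

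**Example 1.1** Let $X=\mathbb R^3\times\mathbb R^3_+$ and $x=(\xi,s)$. Read indices modulo 3, let $(Zz)_i=z_{i-1}$, and denote the vector of ones by $\mathbf 1$. With $A=I+60(Z-Z^T)$, define

$$F(\xi,s)=\big(A^{-1}\xi+s,\ \ \mathbf 1-\xi+(4I+4Z-A)s\big).$$

The symmetric part of $F'$ is $\operatorname{diag}(A^{-1}A^{-T},\,3I+2(Z+Z^T))$, which is positive definite. The solution is $0$. As in [12], take $H_i=|F_i|$ for the free variables.

At $x=(\xi,0)$ the Newton equation gives $x+d_N=(Az,-z)$. Here, with $f_i=1-4z_i-4z_{i-1}$,

$$z_if_i\ge0,\qquad z_i=0\ \text{ if }\xi_i<1,\qquad f_i=z_i/2\ \text{ if }\xi_i>1.$$

Consider the points $(\xi,0)$ with

$$0\le\mathbf 1^T\xi\le1,\qquad \max_i\,(3\xi_i+\xi_{i+1})\ge8. \tag{1.4}$$

By symmetry, let the maximum be attained at $i=2$. Then $\xi_2>1$, for otherwise $\xi_3\ge5$ and the value at $i=3$ would be larger by $\mathbf 1^T\xi+\xi_3-4\xi_2\ge1$.

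If $\xi_3<1$, then $z_3=0$, $z_1\in[0,\frac14]$ and $z_2=\frac29(1-4z_1)$. If $\xi_3\ge1$, then $\xi_1<1$, so $z_1=0$, $z_2=\frac29$ and $z_3\in[0,\frac1{36}]$. In both cases $z\ge0$, $\mathbf 1^TAz\in[0,\frac14]$ and

$$3(Az)_2+(Az)_3=120z_1+63z_2-179z_3>9.$$

Thus the new point $((1-\lambda)\xi+\lambda Az,0)$ satisfies (1.4) for every $\lambda\in[0,1]$. No choice of such step sizes brings the iterates near the solution.

In this example the Newton step tries to make some active variables negative. The projection cancels that move but keeps the accompanying change $Az$ in the other variables. The iterates circulate because a rotation was built into the matrix, so one might still hope for convergence when $M$ is symmetric.

We shall show that symmetry does not help. Given $\bar t<1$, $\varepsilon>0$ and a continuous nowhere vanishing field $v$ on a compact set $\Omega\subset\mathbb R^m$, we construct a strictly convex quadratic program, a polytope $\mathcal P$ and an affine map $\pi$ with the following property. Every $\bar t$-step from a point of $\mathcal P\cap\pi^{-1}(\Omega)$ stays in $\mathcal P$ and satisfies

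$$\|\pi(x^+)-\pi(x)-\lambda(1-t)v(\pi(x))\|\le\lambda(1-t)\varepsilon. \tag{1.5}$$

A rotating field then yields a compact set with nonempty interior which excludes $x^*$ and which no $\bar t$-step can leave. It follows that the interval $[0,1]$ of weights in [12] cannot be shortened to any $[0,\bar t\,]$ with $\bar t<1$.

The closest negative results known to us are of a different kind. The cycles in [2, 3] are those of undamped, unprojected Newton iterations for piecewise linear equations. The examples of Jarre and Toint [10] concern particular line searches. The example of Wächter and Biegler [15] is independent of the step size rule, but it concerns interior methods on a nonconvex problem. The idea of proving that a class of systems imitates arbitrary dynamics is borrowed from work such as that of Tao [13] on potential wells and Andrade, Frongillo and Piliouras [1] on matrix games. Our approximation lemma adapts the arguments of Cybenko [6] and Leshno et al. [11].

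Section 2 collects properties of the Newton equation. Section 3 shows how to prescribe the displacement left behind by the projection, using only a symmetric positive definite matrix. Section 4 proves (1.5), Section 5 derives the consequences for algorithms, and Section 6 concludes. Throughout, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_2$ is the Euclidean norm.

## 2. Properties of the Newton equation

We begin with known formulas for Clarke's generalized gradient of $\phi$.

**Lemma 2.1** [5] *Let $a\ge0$, $r=\sqrt{a^2+b^2}$ and $(\mu,\nu)\in\partial\phi(a,b)$. Then*

$$\mu=\alpha(1-\zeta_1)+(1-\alpha)\sigma_1b_+,\qquad \nu=\alpha(1-\zeta_2)+(1-\alpha)\sigma_2a.$$

*Here $\zeta=(a,b)/r$ if $r>0$, $\|\zeta\|_2\le1$ if $r=0$, and $\sigma_1,\sigma_2$ are subgradients of $(\cdot)_+$ at $a,b$. Moreover, $\theta$ is continuously differentiable and*

$$\nabla\theta(x)=D_\mu\Phi(x)+M^TD_\nu\Phi(x), \tag{2.1}$$

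*where $D_\mu,D_\nu$ are diagonal matrices with $(\mu_i,\nu_i)\in\partial\phi(x_i,F_i(x))$.*

These formulas give

$$\mu,\nu\ge0,\qquad \mu+\nu\ge\alpha/2,\qquad \mu a+\nu b-\phi(a,b)=(1-\alpha)ab_+, \tag{2.2}$$

and

$$\begin{aligned}
&\mu\le\alpha\le\nu &&\text{if } b<0,\\
&\mu\ge\alpha(1-a/r),\quad \nu\le a^2/b^2+a &&\text{if } b>0,\\
&\mu\ge(1-\alpha)b &&\text{if } a,b>0.
\end{aligned} \tag{2.3}$$

We also use the standard bounds $|\phi(a,b)|\ge\alpha(2-\sqrt2)|\min\{a,b\}|$ and $\|x-x^*\|\le c_M\|\min\{x,F(x)\}\|$; see [8].

Since $M_{ii}>0$, the first of these bounds shows that $H_i$ is not differentiable at its zeros. Elsewhere it is smooth. Hence the rows of any $V\in\partial_BH(x)$ are, up to sign, those of some matrix $D_\mu+D_\nu M$. The sign is that of $\Phi_i(x)$ whenever $\Phi_i(x)\ne0$. Therefore

$$(D_\mu+D_\nu M)d_N=-\Phi(x). \tag{2.4}$$

From now on we allow every solution of (2.4), for every choice of $(\mu_i,\nu_i)\in\partial\phi(x_i,F_i(x))$, as a Newton direction. The matrix in (2.4) is nonsingular, because a null vector $d$ satisfies $d_i(Md)_i\le0$ for all $i$. By (2.2), the point $y=x+d_N$ is characterized by

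$$\mu_iy_i+\nu_iF_i(y)=(1-\alpha)x_iF_i(x)_+,\qquad i=1,\dots,n. \tag{2.5}$$

**Proposition 2.1** *Let $x\in X\setminus\{x^*\}$. Then $\Pi_X[x+\lambda d_N]\ne x$ for all $\lambda>0$, and $x$ is not a stationary point of $\theta$ on $X$. The level sets of $\theta$ are bounded.*

*Proof.* Suppose that $\Pi_X[x+\lambda d]=x$, where $d=d_N$. If $d_i\neq0$, then $x_i=0>d_i$ and $\Phi_i(x)\le0$, so (2.4) forces $\nu_i>0$ and $(Md)_i\ge0$. Thus $d^TMd\le0$. This gives $d=0$ and $\Phi(x)=0$, a contradiction.

Suppose that $x$ is stationary, and let $g=D_\nu\Phi(x)$. Since $g_i\le0$ when $x_i=0$,

$$0\ge g^T\nabla\theta(x)=\sum_i\mu_i\nu_i\Phi_i(x)^2+g^TMg.$$

Hence $g=0$. As $\nu_i>0$ whenever $\Phi_i(x)\ne0$, we again get $\Phi(x)=0$. The last assertion follows from the two standard bounds above. □

For $b<0$, let $(\mu,\nu)=\nabla\phi(1,b)$ and define

$$N(b):=b-\frac{\phi(1,b)}{\nu}=-\frac\mu\nu=-\frac{\sqrt{1+b^2}-1}{\sqrt{1+b^2}-b}. \tag{2.6}$$

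This function is analytic and nonconstant on $(-\infty,0)$, with values in $(-\frac12,0)$. In particular, it is not a polynomial. For a vector $u$ with negative entries we write $Y(u)=(N(u_i))_i$.

The next lemma chooses an inner product in which the correction from $Y(u)$ to a prescribed target makes an acute angle with $Y(u)-u$.

**Lemma 2.2** *Let $\Omega\subset[-1,1]^m$ be compact and let $v:\Omega\to\mathbb R^m$ be continuous and nowhere zero. There exist $\ell>m$, an affine map $\iota(\xi)=\beta+L\xi\in\mathbb R^\ell$ and a symmetric positive definite matrix $K_1$ such that*

*(i) $\beta\in[-4,-3]^\ell$, each row of $L$ has $1$-norm at most one, the first $m$ rows form the identity matrix, and the last row is zero;*

*(ii) for all $\xi\in\Omega$,*

$$\big[\iota(\xi+v(\xi))-Y(\iota(\xi))\big]^TK_1\big[Y(\iota(\xi))-\iota(\xi)\big]>0.$$

*Proof.* Let $\psi(b)=N(b)-b$. We claim that the pairs

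$$\big(\xi\mapsto\psi(b+l^T\xi),\ l\big),\qquad b\in[-4,-3],\quad \|l\|_1\le1,$$

span a dense subspace of $C(\Omega)\times\mathbb R^m$. Suppose that a finite signed measure $\varrho$ and a vector $c$ satisfy

$$\int_\Omega\psi(b+l^T\xi)\,d\varrho(\xi)+c^Tl=0$$

for all such $b,l$. Differentiating once in $b$, and then in $l$ at $l=0$, gives $\psi^{(|j|+1)}(b)\int\xi^j\,d\varrho=0$ for every multi-index $j$. No derivative of $\psi$ vanishes identically on $(-4,-3)$. Hence all moments of $\varrho$ vanish, so $\varrho=0$ and then $c=0$. The claim follows from the Hahn-Banach theorem.

For $i=1,\dots,m$, approximate the pair formed by $v_i/2$ and the $i$th unit vector. This yields $\beta$, $L$ and a coefficient matrix $T$ such that $TL$ is arbitrarily close to the identity and $T\Delta$ is uniformly arbitrarily close to $v/2$, where $\Delta(\xi)=Y(\iota(\xi))-\iota(\xi)$. We obtain (i) by adding coordinates whose columns in $T$ are zero.

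The function $[T(Lv-\Delta)]^TT\Delta$ is then uniformly close to $\|v\|_2^2/4$, so we may assume that it is positive on $\Omega$. Assertion (ii) holds when $K_1$ is $T^TT$ plus a small positive multiple of the identity. □

## 3. Displacements produced by active constraints

In this section $I$ is a finite index set and $\langle u,c\rangle=u^TKc$ is an inner product on $\mathbb R^I$. Let $U\subset(-\infty,0)^I$ be compact and let $p:U\to\mathbb R^I$ be continuous. We assume that, for some $\delta_0>0$,

(C1) $\langle p(c),Y(u)-c\rangle>0$ for all $u,c\in U$ with $\|u-c\|\le2\delta_0$;

(C2) some affine function $\chi$ satisfies $-\delta_0\le\chi(u)<0$ and $\chi(Y(u))\ge1+\|Y(u)-c\|$ for all $u,c\in U$.

A *network* consists of finitely many affine functions $S_i(u)=\langle b_i,u\rangle+r_i$, $i\in A$, and a symmetric positive definite matrix $C\in\mathbb R^{A\times A}$. Let $B$ be the matrix with columns $b_i$. A vector $z\in\mathbb R^A$ is a *response* at $u\in U$ if $f:=S(Y(u))-Cz$ satisfies, for every $i$,

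$$z_if_i\ge0,\qquad f_i=0\ \text{ if }S_i(u)<0,\qquad z_i=0\ \text{ if }S_i(u)>0. \tag{3.1}$$

The network is *positive* if every response at every $u\in U$ satisfies

$$z_i+f_i>0\quad\text{whenever }S_i(u)\le0. \tag{3.2}$$

In Section 4, (3.1) will be the limit of the Newton equations for variables near their bounds. Condition (3.2) will keep those variables near their bounds, and $Bz$ will be the displacement left by the projection. We first produce a displacement confined to one cube. Let $\bar p=1+\max_U\|p\|$.

**Lemma 3.1** *Suppose that (C1) and (C2) hold, and let $\varepsilon>0$. There is $\delta\in(0,\delta_0)$ with the following property. For every closed axis-parallel cube $Q$ of side $\delta$ that meets $U$, and every $\varepsilon'>0$, there is a positive network whose responses at $u\in U$ satisfy*

*(a) $\|Bz-p(u)\|\le\varepsilon$ if $u\in\operatorname{int}Q$;*

*(b) $\|Bz\|\le4\bar p$ if $u\in Q$;*

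*(c) $\|Bz\|\le\varepsilon'$ if $u\notin Q$.*

*Proof.* By compactness, the inner product in (C1) is at least $3\kappa_0$ for some $\kappa_0>0$. For $c\in U$ put

$$P(u)=\langle p(c),u-c\rangle-\kappa_0,\qquad \kappa=P(Y(c))\ge2\kappa_0.$$

By uniform continuity we can choose $\delta\in(0,\delta_0)$, independent of $c$, so that for $u\in U$ with $\|u-c\|\le\delta$,

$$P(u)\le-\frac{\kappa_0}2,\qquad P(Y(u))\le2\kappa,\qquad \Big\|\frac{P(Y(u))}{\kappa}\,p(c)-p(u)\Big\|\le\frac\varepsilon2. \tag{3.3}$$

*The network.* Fix $c\in Q\cap U$ and let $k=2|I|+1$. Write $Q=\{u\mid\sigma_j(u)\le0,\ 1\le j<k\}$, where each $\sigma_j$ has the form $\pm u_i+\text{const}$. Define

$$S_0=\eta\chi,\qquad S_j=\eta^2\sigma_j\quad(1\le j<k),\qquad S_k=P-\sum_{j=0}^{k-1}S_j.$$

Write $g_i=S_i(Y(u))$. Then $g_0\ge\eta$ by (C2). Fix $\eta\in(0,\kappa_0]$ so small that $S_k<0$ on $Q\cap U$, that $\sum_{j=0}^k\|b_j\|\le\bar p$, and that for all $u\in U$,

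$$\sum_{j=1}^{k-1}|g_j|\le\frac{\eta}{4(k+1)},\qquad |g_k-P(Y(u))|\le\kappa_0. \tag{3.4}$$

In particular, $g_k\ge\kappa_0$ when $\|u-c\|\le2\delta_0$.

Farther from $c$, the number $g_k$ may be negative. To preserve positivity there, we give each $j\in\{1,\dots,k\}$ a companion index $j'$. With $\Lambda=(k+2)\max_U|g_k|$, let

$$S_{j'}(u)=\Lambda\big[\chi(u)+2\delta_0-\sigma_j(u)+\sigma_j(c)\big]\quad(1\le j<k),\qquad S_{k'}\equiv\Lambda.$$

By (C2) and $\sigma_j(c)\ge-\delta>-\delta_0$, for $u\in U$ we have

$$\begin{gathered}
g_{j'}\ge\Lambda,\qquad S_{j'}(u)\le0\ \Longrightarrow\ S_j(u)>0,\\
\|u-c\|>2\delta_0\ \Longrightarrow\ S_{j'}(u)<0\ \text{ for some }j.
\end{gathered} \tag{3.5}$$

For a parameter $R\ge\kappa$, define the symmetric positive definite matrix $C$ by

$$z^TCz=\kappa z_0^2+R\sum_{j=1}^k\big[(z_0-z_j)^2+(z_0-z_j-z_{j'})^2\big].$$

*The responses.* Let $z$ be a response at $u$ and let $1\le j\le k$. If $S_j(u)\le0$, then $z_{j'}=0$ by (3.5), and hence

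$$f_j+2Rz_j=g_j+2Rz_0. \tag{3.6}$$

Likewise, if $S_{j'}(u)\le0$, then $z_j=0$ and

$$f_{j'}+Rz_{j'}=g_{j'}+Rz_0. \tag{3.7}$$

By (3.1), we can therefore write

$$2Rz_j=\omega_j(g_j+2Rz_0),\qquad Rz_{j'}=\omega_{j'}(g_{j'}+Rz_0). \tag{3.8}$$

Here each $\omega_i$ lies in $[0,1]$, equals $1$ if $S_i(u)<0$, and equals $0$ if $S_i(u)>0$. In particular, $\omega_j\omega_{j'}=0$.

Since $S_0(u)<0$, we have $f_0=0$, that is,

$$g_0=\kappa z_0+R\sum_{j=1}^k(2z_0-2z_j-z_{j'}).$$

Substituting (3.8) gives $\Gamma z_0=G$, where

$$G=g_0+\sum_{j=1}^k(\omega_jg_j+\omega_{j'}g_{j'}),\qquad \Gamma=\kappa+R\sum_{j=1}^k(2-2\omega_j-\omega_{j'}).$$

Each term of the last sum lies in $[0,2]$, and it is at least $1$ if $\omega_j=0$. Thus $\kappa\le\Gamma\le2R(k+1)$.

*Positivity.* If $\|u-c\|\le2\delta_0$, then $g_k>0$ and $G\ge\eta/2$ by (3.4). Otherwise some $\omega_{j'}$ equals $1$, and

$$G\ge\eta/2+\Lambda-|g_k|\ge\eta/2+(k+1)|g_k|.$$

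In both cases $z_0>0$ and $2Rz_0\ge G/(k+1)$. Together with (3.4) and (3.5), this shows that the right-hand sides of (3.6) and (3.7) are positive for every $j$. Since $z_if_i\ge0$, (3.2) follows.

*The estimates.* Let $R\to\infty$. The functions $g_i$ and the vectors $b_i$ do not depend on $R$, so all the following estimates are uniform in $u$ and $z$.

If $u\notin Q$, some $\omega_j$ is zero, so $\Gamma\ge R$. Then $z=O(1/R)$ by (3.8), which proves (c).

If $u\in Q$, then all $\omega_{j'}$ vanish and $\omega_k=1$. Hence $G\le P(Y(u))+\eta/4\le3\kappa$. Thus $z_{j'}=0$ and $0\le z_j\le3+O(1/R)$ for $0\le j\le k$, which proves (b).

If $u\in\operatorname{int}Q$, then all $\omega_j$ equal $1$. Hence $z_0=P(Y(u))/\kappa$ and $z_j=z_0+O(1/R)$. Since $\sum_{j=0}^kb_j=p(c)$, (a) follows from (3.3). □

On the boundary of a cube we have only a bound on the displacement. Averaging over shifted grids gives an approximation at every point.

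**Proposition 3.1** *Suppose that (C1) and (C2) hold. For every $\varepsilon>0$ there is a positive network such that $\|Bz-p(u)\|\le\varepsilon$ for all $u\in U$ and all responses $z$ at $u$.*

*Proof.* Take $\delta$ from Lemma 3.1 for the tolerance $\varepsilon/3$. For an integer $\bar n$, consider the grids with vertices

$$\delta\big(\mathbb Z^I+(j/\bar n)\mathbf 1\big),\qquad j=0,\dots,\bar n-1.$$

Apply Lemma 3.1 to every cube of these grids that meets $U$. Choose $\varepsilon'$ so that its product with the number of such cubes is at most $\varepsilon/3$.

Form the disjoint union of the resulting networks, and let $C$ be $\bar n$ times the block diagonal matrix of their matrices. If $z$ is a response, then each block of $\bar nz$ is a response of the corresponding network, with the same $f$. Hence the union is positive, and $Bz$ is $1/\bar n$ times the sum of the individual displacements.

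A point $u$ lies on a cube boundary in at most $|I|$ grids, and in each of them it belongs to at most $2^{|I|}$ cubes. In every other grid it is interior to one cube and outside all the others. Therefore

$$\|Bz-p(u)\|\le\frac{2\varepsilon}3+\frac{|I|\,(4\cdot2^{|I|}+1)\bar p}{\bar n}.$$

It remains to take $\bar n$ large. □

## 4. The quadratic program and its analysis

We first state the main result, then construct the problem and analyze its steps.

**Theorem 4.1** *Let $\alpha\in(0,1]$, $\bar t\in[0,1)$ and $\varepsilon>0$. Let $\Omega\subset\mathbb R^m$ be nonempty and compact, and let $v:\Omega\to\mathbb R^m$ be continuous and nowhere zero. Then there exist $n$, a symmetric positive definite $\bar M\in\mathbb R^{n\times n}$, a vector $\bar q$, a polytope $\mathcal P\subset\mathbb R^n_+$ and an affine map $\pi:\mathbb R^n\to\mathbb R^m$ with $\Omega\subset\pi(\operatorname{int}\mathcal P)$, such that for all $(M,q)$ in a neighborhood of $(\bar M,\bar q)$:*

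*(i) the solution of (1.1) is not in $\mathcal P$;*

*(ii) every $\bar t$-step from a point $x\in\mathcal P$ with $\pi(x)\in\Omega$ satisfies $x^+\in\mathcal P$ and (1.5).*

After rescaling $\mathbb R^m$ and $\varepsilon$, we may assume that $\xi$ and $\xi+v(\xi)$ lie in $[-1,1]^m$ for all $\xi\in\Omega$. Take $\iota$ and $K_1$ from Lemma 2.2, and put $J=\{1,\dots,\ell\}$ and $I=\{0\}\cup J$. The additional coordinate will absorb the gradient steps. For $u\in\mathbb R^I$ define

$$\xi(u)=(u_i-\beta_i)_{i=1}^m,\qquad \theta_0(u)=\frac12\sum_{i\in I}\phi(1,u_i)^2.$$

**Step 1. The range of $u_0$.** For $u_0<0$, the partial derivative $\partial_0\theta_0$ is negative, and it tends to $-\infty$ as $u_0\to-\infty$. By (2.6),

$$\frac{\theta_0(u)}{|\partial_0\theta_0(u)|}=\frac{N(u_0)-u_0}{2}+\frac{\sum_{i\in J}\phi(1,u_i)^2}{2|\partial_0\theta_0(u)|}.$$

We can thus fix $h\ge6$ such that

$$0<\frac{\theta_0(u)}{|\partial_0\theta_0(u)|}\le|u_0|-1\qquad\text{for }u_0\le-h,\ u_J\in[-6,0]^\ell. \tag{4.1}$$

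Set $\bar h=2+h/(1-\bar t)$.

**Step 2. The tube.** For $\rho\in(0,\frac14]$, let

$$W=\{u\mid-\bar h\le u_0\le-h,\ \|\xi(u)\|\le2,\ \|u_J-\iota(\xi(u))\|\le\rho\},$$

and let $U=\{u\in W\mid\xi(u)\in\Omega\}$. The set $W$ is a polytope in $[-\bar h,-\frac34]^I$, and $\Omega\subset\xi(\operatorname{int}W)$. On $U$ define the target and the required displacement by

$$\Theta(u)=\big(1-\bar h,\ \iota(\xi(u)+v(\xi(u)))\big),\qquad p(u)=\Theta(u)-Y(u).$$

Let $\chi(u)=\bar h(u_\ell-\beta_\ell-2\rho)$ and $\delta_0=3\bar h\rho$. For $u,c\in U$ we have $|u_\ell-\beta_\ell|\le\rho$, $\chi(Y(u))\ge2\bar h$ and $\|Y(u)-c\|\le\bar h$. Hence (C2) holds.

If also $\|u-c\|\le2\delta_0$, then $u_J$ and $c_J$ are within $(6\bar h+1)\rho$ of $\iota(\xi(c))$. By Lemma 2.2(ii) and uniform continuity, we can fix $\rho$ so small that for all such pairs

$$p_J(c)^TK_1(Y(u)-c)_J>0. \tag{4.2}$$

Put $\varepsilon_1=\min\{\varepsilon/2,\rho/4\}$.

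**Step 3. The inner product.** Let $K=\operatorname{diag}(k_0,K_1)$ with $k_0>0$, and define

$$E(u)=-\frac{\theta_0(u)\,K^{-2}\nabla\theta_0(u)}{\|K^{-1}\nabla\theta_0(u)\|_2^2}.$$

As $k_0\to0$, this field converges uniformly on $U$ to $(\theta_0/|\partial_0\theta_0|,0)$. By (4.1), (4.2) and compactness, we can fix $k_0$ so that (C1) holds and

$$0<E_0(u)<|u_0|,\qquad \|E_J(u)\|<(1-\bar t)\varepsilon_1\qquad(u\in U). \tag{4.3}$$

**Step 4. The data.** Take a positive network from Proposition 3.1 with tolerance $\varepsilon_1/2$. We index the variables of (1.1) by the disjoint union of $I$ and $A$. For $\tau\in(0,1)$, introduce coordinates $(w,s)$ by

$$x(w,s)=(\mathbf 1+\tau^3Kw,\ \tau^2s),$$

and set

$$\bar M=\begin{pmatrix}\tau^{-3}K^{-1}&\tau^{-2}B\\ \tau^{-2}B^T&\tau^{-1}(B^TKB+C)\end{pmatrix},\qquad \bar q=\begin{pmatrix}0\\ \tau S(0)\end{pmatrix}-\bar Mx(0,0).$$

The Schur complement of the upper left block is $\tau^{-1}C$, so $\bar M$ is positive definite. Its least eigenvalue is at least $\tau^{-1}$ times that of the matrix obtained for $\tau=1$.

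We admit all data $(M,q)$ whose entries are within $\tau^2$ of those of $(\bar M,\bar q)$. For small $\tau$, all these matrices are positive definite. At $x=x(w,s)$ we have

$$\begin{aligned}
F_I(x)&=w+Bs+O(\tau^2)(1+\|w\|+\|s\|),\\
\tau^{-1}F_A(x)&=S(w+Bs)+Cs+O(\tau)(1+\|w\|+\|s\|).
\end{aligned} \tag{4.4}$$

Finally, define

$$\mathcal P=\{x(w,s)\mid w\in W,\ 0\le s\le\tau\mathbf 1\},\qquad \pi(x(w,s))=\xi(w).$$

Only $\tau$ remains to be chosen.

**Lemma 4.1** *The following holds for all sufficiently small $\tau$, all admitted data, and all $x=x(w,s)$ with $w\in U$ and $0\le s\le\tau\mathbf 1$. For any $d_N$ satisfying (2.4) and $d_G$ satisfying (1.2), write $x+d_N=x(w^N,s^N)$ and $x+d_G=x(w^G,s^G)$. Then*

$$\|w^N-\Theta(w)\|\le\varepsilon_1,\qquad s^N\le s/2,\qquad \|d_N\|_2\le\tau, \tag{4.5}$$

*and*

$$w_0\le w_0^G\le0,\qquad \|w_J^G-w_J\|\le(1-\bar t)\varepsilon_1,\qquad s^G\le s+\tfrac12(1-\bar t)\tau\mathbf 1. \tag{4.6}$$

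*Proof.* Consider any sequence $\tau\to0$, together with corresponding data, points and directions. It suffices to find a subsequence along which (4.5) and (4.6) hold. We suppress the sequence index and assume that $w\to u\in U$. Note that $s\to0$.

First we bound the Newton point $y=x+d_N$. Put $\tilde u=w^N+Bs^N$ and $f=F_A(y)/\tau$. For $i\in A$ let

$$e_i=(1-\alpha)s_iF_i(x)_+/\mu_i,$$

with $e_i=0$ when the numerator vanishes. By (2.3), $0\le e\le s$. With $z=e-s^N$, equation (2.5) becomes

$$\nu_if_i=\tau\mu_iz_i\qquad(i\in A). \tag{4.7}$$

Hence $z_if_i\ge0$.

For $i\in I$ we have $(x_i,F_i(x))\to(1,u_i)$ with $u_i<0$. Thus (2.5) gives $F_i(y)=-(\mu_i/\nu_i)y_i$, where $-\mu_i/\nu_i\to N(u_i)$. Using (4.4) at $y$, we obtain

$$\begin{aligned}
\tilde u&=Y(u)+o(1)+O(\tau^2)(1+\|\tilde u\|+\|z\|),\\
f&=S(\tilde u)-Cz+O(\tau)(1+\|\tilde u\|+\|z\|).
\end{aligned}$$

The first relation gives $\|\tilde u\|=O(1+\tau\|z\|)$. The second, together with $z^Tf\ge0$ and the positive definiteness of $C$, then gives $\|z\|=O(1+\tau\|z\|)$. So both sequences are bounded, and $d_N=O(\tau^2)$. Along a subsequence,

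$$\tilde u\to Y(u),\qquad z\to\bar z,\qquad f\to\bar f=S(Y(u))-C\bar z.$$

Next we show that $\bar z$ is a response at $u$. Clearly $\bar z_i\bar f_i\ge0$. By (4.4), $F_i(x)/\tau\to S_i(u)$ for $i\in A$. If $S_i(u)<0$, then eventually $\mu_i\le\alpha\le\nu_i$, and (4.7) gives $\bar f_i=0$. If $S_i(u)>0$, then $x_i=\tau^2s_i$ and (2.3) give $\mu_i\ge\alpha/2$ and $\nu_i=O(\tau^2s_i)$ eventually. Consequently

$$z_i=O(\tau s_i),\qquad e_i=O(\tau s_i)\qquad\text{if }S_i(u)>0, \tag{4.8}$$

and $\bar z_i=0$. Thus (3.1) holds.

It follows that $w^N=\tilde u+B(z-e)$ converges to $Y(u)+B\bar z$, which is within $\varepsilon_1/2$ of $\Theta(u)$. This proves the first inequality of (4.5).

We now prove that $s_i^N=e_i-z_i\le s_i/2$ eventually. If $S_i(u)>0$, this follows from (4.8). If $S_i(u)\le0$, positivity gives $\bar z_i+\bar f_i>0$. Since $z_if_i\ge0$, we then have $z_i\ge0$ eventually, which settles the terms with $e_i\le s_i/2$. Suppose that infinitely many terms have $e_i>s_i/2$. Along these terms $\mu_i<2F_i(x)\to0$, so $\nu_i$ is bounded away from zero by (2.2). Then (4.7) gives $\bar f_i=0$, whence $\bar z_i>0$ and eventually $s_i^N<0$. This completes the proof of (4.5).

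Finally, consider the gradient direction. We have $\Phi_A(x)=O(\tau)$, $\theta(x)\to\theta_0(u)$ and $(D_\nu\Phi(x))_I\to\nabla\theta_0(u)$, and all $\mu_i,\nu_i$ are bounded. By (2.1),

$$\tau^3\nabla_I\theta(x)\to K^{-1}\nabla\theta_0(u)\neq0,\qquad \nabla_A\theta(x)=O(\tau^{-2}).$$

Write $\gamma=\hat\gamma\,\theta(x)/\|\nabla\theta(x)\|_2^2$ with $\hat\gamma\in[0,1]$. Then $\gamma=O(\tau^6)$, and

$$w^G-w=\hat\gamma\,(E(u)+o(1)),\qquad s^G-s=O(\tau^2).$$

Now (4.6) follows from (4.3). □

*Proof of Theorem 4.1.* Fix $\tau$ so small that Lemma 4.1 applies, that $\mathbf 1+\tau^3Kw>0$ whenever $\|w\|\le\bar h$, and that $F_I<0$ on $\mathcal P$ for all admitted data. The last property gives (i). By construction, $\mathcal P\subset X$ and $\Omega\subset\pi(\operatorname{int}\mathcal P)$.

Let $x=x(w,s)\in\mathcal P$ with $\xi:=\pi(x)\in\Omega$. Since $w$, $w^N$ and $w^G$ have norm at most $\bar h$, the projections in (1.3) affect only the variables in $A$. Hence $x^+=x(w^+,s^+)$, where

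$$\begin{aligned}
w^+&=(1-\lambda)w+\lambda[tw^G+(1-t)w^N],\\
s^+&=t[(1-\lambda)s+\lambda s^G]_++(1-t)[(1-\lambda)s+\lambda s^N]_+.
\end{aligned}$$

By Lemma 4.1 and $t(1-\bar t)\le1-t$,

$$0\le s^+\le s+\tfrac12\lambda(1-t)(\tau\mathbf 1-s)\le\tau\mathbf 1.$$

Next, $w_0^G\in[-\bar h,0]$ and $w_0^N\in[-\bar h,2-\bar h]$. Therefore

$$-\bar h\le tw_0^G+(1-t)w_0^N\le-(1-\bar t)(\bar h-2)=-h,$$

and so $w_0^+\in[-\bar h,-h]$.

For the remaining coordinates, write

$$w_J^+=w_J+\lambda(1-t)(\hat w_J-w_J),\qquad \hat w=w^N+\frac t{1-t}(w^G-w). \tag{4.9}$$

Lemma 4.1 gives $\|\hat w_J-\iota(\xi+v(\xi))\|\le2\varepsilon_1$. In particular, $\|\xi(\hat w)-\xi-v(\xi)\|\le2\varepsilon_1\le\varepsilon$, which together with (4.9) proves (1.5).

Since $\iota$ is nonexpansive in the maximum norm, we also have $\|\hat w_J-\iota(\xi(\hat w))\|\le4\varepsilon_1\le\rho$ and $\|\xi(\hat w)\|\le2$. These convex conditions hold for $w_J$ as well, and hence for $w_J^+$. Thus $w^+\in W$ and $x^+\in\mathcal P$. □

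## 5. Consequences for feasible Newton methods

We now answer the question raised in Section 1.

**Theorem 5.1** *Let $\alpha\in(0,1]$ and $\bar t\in[0,1)$. There exist a problem (1.1) with symmetric positive definite $M$ and a compact set $\mathcal K\subset X\setminus\{x^*\}$ with nonempty interior such that every sequence of $\bar t$-steps starting in $\mathcal K$ remains in $\mathcal K$. If the step sizes satisfy $\sum_k\lambda_k=\infty$, the sequence has no limit. The same set $\mathcal K$ has these properties for all sufficiently close data.*

*Proof.* Let $\Omega=\{\xi\in\mathbb R^2\mid1\le\|\xi\|_2\le3\}$, put $\xi^\perp=(-\xi_2,\xi_1)$, and define

$$v(\xi)=\frac{2\xi+\xi^\perp}{\|\xi\|_2}-\xi. \tag{5.1}$$

This field has tangential component $1$, so it does not vanish. Apply Theorem 4.1 with $\varepsilon=\frac13$, and let $\mathcal K=\mathcal P\cap\pi^{-1}(\Omega)$. This set is compact, has nonempty interior and excludes $x^*$.

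Let $x\in\mathcal K$, $\xi=\pi(x)$ and $\hat\lambda=\lambda(1-t)$. By (1.5),

$$\pi(x^+)=(1-\hat\lambda)\xi+\hat\lambda\zeta\quad\text{for some }\zeta\text{ with }\|\zeta-\xi-v(\xi)\|_2\le\tfrac12.$$

The component of $\zeta$ along $\xi$ is at least $\frac32$, its component along $\xi^\perp$ is at least $\frac12$, and $\|\zeta\|_2\le\sqrt5+\frac12<3$. Hence $\pi(x^+)\in\Omega$ and $x^+\in\mathcal K$.

Moreover, the polar angle of $\pi(x)$ increases by an amount in $[\hat\lambda/6,\pi/2)$. If $\sum_k\lambda_k=\infty$, the accumulated angle is unbounded. This is impossible for a sequence that converges to a point of $\Omega$, since such a sequence eventually stays in a narrow sector. □

Theorem 5.1 places no condition on how $\lambda_k\in[0,1]$ and $t_k\in[0,\bar t\,]$ are selected. It covers monotone and nonmonotone searches on any merit function, and even rules that know $x^*$.

**Corollary 5.1** *Fix $\alpha\in(0,1]$, $\bar t\in[0,1]$ and the parameters of Algorithm 4.1 in [12]. Modify that algorithm by minimizing its one-dimensional quadratic over $[0,\bar t\,]$. The resulting method solves every problem (1.1) with symmetric positive definite $M$, from every feasible starting point, if and only if $\bar t=1$.*

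*Proof.* For $\bar t=1$, it is proved in [12, Section 4] that the algorithm either stops at a stationary point of $\theta$ on $X$ or generates a sequence with decreasing merit values, all of whose accumulation points are stationary. By Proposition 2.1 it reaches or converges to $x^*$.

Let $\bar t<1$. The algorithm uses $\gamma=\min\{1,\eta\theta/\|\nabla\theta\|_2^2\}$ with $\eta\in(0,1)$, which satisfies (1.2). It keeps the Newton direction whenever

$$-\nabla\theta(x)^Td_N\ge p_1\|d_N\|_2^{p_2},$$

where $p_1>0$ and $p_2>2$ are fixed. On the set $\mathcal K$ of Theorem 5.1, the left side equals $2\theta(x)$ and is bounded away from zero as $\tau\to0$. On the other hand, $\|d_N\|_2\le\tau$ by (4.5). So for small $\tau$ the test is passed throughout $\mathcal K$, and every trial step is a $\bar t$-step. Starting in $\mathcal K$, either a line search fails to terminate or all iterates remain in $\mathcal K$. □

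We add three comments on the scope of Theorem 4.1.

(a) The order of damping and projection is immaterial. Since $\mathcal P$ is convex and $\pi$ is affine, conclusion (ii) with $t=0$ also holds for $x^+=x+\lambda(\Pi_X[x+d_N]-x)$. Hence so does Theorem 5.1.

(b) The assumption that $v$ has no zeros cannot be omitted. Suppose that the theorem held for $\Omega=[-1,1]$, $v(\xi)=-\xi$ and $\varepsilon=1$. Then every full projected Newton step would preserve the polytope $\mathcal P'=\mathcal P\cap\pi^{-1}(\Omega)$. Let

$$\mathcal D=\{(\mu,\nu)\ge0\mid\alpha/2\le\mu_i+\nu_i\le c\ \text{ for all }i\},$$

with $c$ large enough to include all generalized gradients that occur on $\mathcal P'$. The solution $d(x,\mu,\nu)$ of (2.4) is continuous on $\mathcal P'\times\mathcal D$. Kakutani's theorem gives a fixed point of

$$(x,\mu,\nu)\mapsto\{\Pi_{\mathcal P'}\Pi_X[x+d(x,\mu,\nu)]\}\times\prod_i\partial\phi(x_i,F_i(x)).$$

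At this point $d$ is a Newton direction, so $x=\Pi_X[x+d]$. Proposition 2.1 gives $x=x^*$, contrary to (i).

(c) Zeros can be allowed if we give up the convexity of $\mathcal P$. Given any continuous field on a compact set, apply Theorem 4.1 with $\varepsilon\le\frac13$ to its product with (5.1). Then keep only the points of $\mathcal P$ whose last two $\pi$-coordinates lie in the annulus. By the proof of Theorem 5.1, each step preserves this condition.

## 6. Conclusions

The nonconvergence of the projected semismooth Newton method is a property of its direction. Even on strictly convex quadratic programs, the projection can make the iterates follow a prescribed vector field, and no choice of step sizes in $[0,1]$ prevents this. Within the family (1.2)–(1.3), global convergence on all these problems requires gradient weights arbitrarily close to one, as the method of [12] allows.

Our symmetric problems are large and ill-conditioned, so the results do not describe typical numerical behavior. Example 1.1 shows that six variables suffice for a nonsymmetric strongly monotone mixed problem. We do not know the least dimension, or the least condition number, for which a symmetric problem can defeat every step size rule.
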